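# Optimal Bounds on Discrimination in Prediction under Confounding and Path-Specific Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that looks fair on its training data may discriminate once deployed. Zhang, Wu and Wu bounded this discrimination in prediction, assuming that the protected attribute has no parent and that its total effect is what counts as discrimination. In this paper, we remove both assumptions and determine the optimal bound. Suppose that the hypothesis space has VC dimension $d$, the causal measure conditions on $K$ attribute configurations, and the overlap is $\alpha$. With probability $1-\delta$, we estimate the discrimination of all classifiers simultaneously from $n$ records, with error of order

$$
\sqrt{\frac{v}{\alpha n}}+\frac{K}{\alpha n\log(e+K/v)},\qquad v=d+\log(1/\delta).
$$

The constant is universal for the total effect. For a path-specific effect, it is polynomial in the number of factors in the identification formula. We prove a lower bound that matches in all five parameters. We then give a two-phase framework whose output has a discrimination guarantee independent of both $d$ and $K$, at a bounded cost in accuracy.

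## 1 Introduction

Methods for discrimination-aware classification act on the training data, on the learner, or on the predictions. Each needs a guarantee that fairness measured on a sample carries over to the population. Theorem 1 of Zhang, Wu and Wu [2018] gives one in a causal model. It bounds the discrimination in prediction by an observable quantity plus a deviation of order $\sqrt{(d\log(n/d)+\log(1/\delta))/(\alpha n)}$, where $\alpha$ is the share of the smaller group. The theorem concerns the total effect of a protected attribute without parents, which equals the risk difference. Those authors suggest that the condition on parents can be relaxed, and they leave other causal measures for future work.

The risk difference is now well understood. Rademacher bounds remove the factor $\log(n/d)$ [Agarwal et al., 2018]. Correcting a classifier on held-out data removes $d$ from the fairness guarantee [Woodworth et al., 2017; Cotter et al., 2019; Hou and Zhang, 2024]. These results constrain averages over observable groups. They do not cover confounded or path-specific measures [Zhang et al., 2017; Nabi and Shpitser, 2018], which average over populations that are never sampled.

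For such measures, the closest results concern the average treatment effect on a single outcome, with a confounder taking $K$ values. Zeng et al. [2024] bound the root mean squared error of the plug-in estimator by order $1/\sqrt{\alpha n}+K/(\alpha n)$. For fixed $\alpha$, they prove a lower bound of order $1/\sqrt n+K/(n\log n)$. Tan and Syrgkanis [2026] attain this lower bound, again for fixed $\alpha$. A learned classifier, however, is not a fixed outcome. Extending their estimator to a hypothesis space by medians of subsamples and a union bound would multiply the second term by a factor of order at least $d$.

In this paper, we obtain three results.

1. We bound the discrimination in prediction uniformly over the hypothesis space, for confounded total effects and identifiable path-specific effects (Theorem 1). The VC dimension and the confidence level affect the term in $K$ only inside a logarithm. For the total effect with constant $d,\alpha,\delta$, the rate reduces to that of Tan and Syrgkanis.
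2. We show that the bound is optimal jointly in $n,d,K,\alpha,\delta$ (Theorem 2). In particular, once the protected attribute has a parent, no bound of the original form can hold uniformly over the hypothesis space.
3. We construct a classifier whose discrimination guarantee involves neither $d$ nor $K$ (Theorem 3). This extends the guarantees for held-out correction to causal measures.

Our estimator combines two known ideas. One is to simulate trajectories from queues of logged records [Mandel et al., 2016]. The other is to correct for unseen categories by polynomial approximation [Jiao et al., 2015; Wu and Yang, 2016], which Ma et al. [2021] apply to off-policy evaluation. The new step is to apply the correction only to the simulated individuals who find their queue empty.

## 2 Problem Formulation

### 2.1 Notations and Preliminaries

Let $C\in\{c^+,c^-\}$ be the protected attribute, $\mathbf Z$ the other attributes, and $L\in\{0,1\}$ the label. They are generated by a Markovian causal model $\mathcal M$ [Pearl, 2009] with a known graph in which $L$ has no child. The dataset $\mathcal D$ contains $n$ independent records from the observed distribution $P$.

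A classifier is a binary function $h(c,\mathbf z)$. The hypothesis space $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and satisfies the usual measurability conditions. For $0<\delta\le1/2$, put

$$u=\log(1/\delta),\qquad v=d+u.$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Omega$ hide universal constants. Besides the Chernoff, Hoeffding and Azuma inequalities, we use three standard facts.

**(F1)** Let $\mathcal G$ be a class of binary functions with VC dimension at most $d$. Let $(\xi_j,Y_j)$, $j\le N$, be independent pairs with $|\xi_j|\le B$. With probability at least $1-\delta$,

$$\sup_{f\in\mathcal G}\Big|\sum_j\big(\xi_jf(Y_j)-\mathbb E[\xi_jf(Y_j)]\big)\Big|\lesssim B\sqrt{Nv}.$$

This combines symmetrization, contraction, the VC bound on Rademacher averages, and bounded differences [Boucheron et al., 2005, Section 3].

**(F2)** Let $(N_s)$ be multinomial counts. If the nonnegative functions $f_s$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_sf_s(N_s)\le\prod_s\mathbb Ef_s(N_s)$ [Joag-Dev and Proschan, 1983].

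**(F3)** The Laguerre polynomial $\mathcal L_m(x)=\sum_{k=0}^m\binom mk(-x)^k/k!$ satisfies $|\mathcal L_m(x)|\le e^{x/2}$ and $|\mathcal L_m'(x)|\le me^{x/2}$ for $x\ge0$ [DLMF, 18.14.8 and 18.9.23].

### 2.2 Model Discrimination in Prediction

Following Zhang, Wu and Wu [2018], let $\mathcal M_h$ be the model in which $h$ produces the label. We consider measures of the form

$$\mathrm{DE}_{\mathcal M_h}=\mathbb E_{Q^+}h(a,\mathbf Z)-\mathbb E_{Q^-}h(c^-,\mathbf Z).$$

Here $a=c^+$ if direct use of $C$ counts as discrimination, and $a=c^-$ otherwise. We assume that each of the distributions $Q^+$ and $Q^-$ has the following form.

**Definition 1 (Block Form).** A distribution $Q$ has an $(r,K,\alpha)$ *block form* if we know a partition $\mathbf Z=(\mathbf X_0,\dots,\mathbf X_r)$, values $a_1,\dots,a_r$ of $C$, and finite-valued attribute sets $\mathbf W_i\subseteq\mathbf X_0\cup\dots\cup\mathbf X_{i-1}$ such that:

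1. For $i\ge 1$, the law of $\mathbf X_i$ under $P$ given $(C,\mathbf X_0,\dots,\mathbf X_{i-1})$ depends only on $(C,\mathbf W_i)$.
2. $Q(\mathbf z)=P(\mathbf x_0)\prod_{i=1}^rP(\mathbf x_i\mid a_i,\mathbf w_i)$.
3. There are at most $K$ pairs $s=(i,\mathbf w_i)$, called *cells*.
4. Every cell satisfies the overlap condition $P(a_i,\mathbf w_i)\ge\alpha Q(\mathbf w_i)$.

The sets $\mathbf X_0$ and $\mathbf W_i$ may be empty. Attributes outside the sets $\mathbf W_i$ may be continuous. The definition covers three cases.

- **The original setting.** If $C$ has no parent, the total effect has $\mathbf X_1=\mathbf Z$, $r=K=1$ and $\alpha=\min_cP(c)$.
- **Confounded total effects.** Take $r=1$ and $\mathbf X_0=\mathbf W_1=PA_C$. Condition 2 is the truncated factorization formula. Here $K$ counts the parent configurations, and $\alpha=\min P(c\mid pa_C)$.
- **Path-specific effects.** Let $\pi$ be a set of paths from $C$ to the prediction with no recanting witness [Avin et al., 2005]. Put the non-descendants of $C$ in $\mathbf X_0$. Give each descendant its own block, in topological order, with $\mathbf W_i=PA_i\setminus\{C\}$. For $Q^+$, set $a_i=c^+$ exactly when an edge $C\to X_i$ begins a path of $\pi$. For $Q^-$, set every $a_i=c^-$. Condition 2 is the usual identification formula.

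We study the two problems of Zhang, Wu and Wu in this generality. The algorithms may use $\alpha,K,d$ and $\delta$.

**Problem 1 (Discover).** Estimate $\mathrm{DE}_{\mathcal M_h}$ from $\mathcal D$, with an error bound valid for all $h\in\mathcal H$ at once.

**Problem 2 (Remove).** Given a threshold $\tau\ge0$, construct a classifier that meets it and is nearly as accurate as the best member of $\mathcal H$ that meets it.

## 3 Discover Discrimination in Prediction

### 3.1 Estimating the Causal Measure

Fix $Q\in\{Q^+,Q^-\}$. We assemble $M=\lfloor\alpha n/16\rfloor$ synthetic individuals, called *profiles*, by copying blocks from records. A profile lies in cell $s=(i,\mathbf w_i)$ if it has $\mathbf W_i=\mathbf w_i$. A record lies in $s$ if it also has $C=a_i$. Put $\lambda_s=nP(a_i,\mathbf w_i)$. We ignore cells with $\lambda_s=0$, since they have no mass under $Q$.

Some profiles will find no record to copy. The following weights compensate for them.

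**Proposition 1.** *For every integer $m\ge1$ there is a function $\phi$ on the nonnegative integers with $\phi(0)=0$ and $|\phi|\le9^m$ such that, for $R\sim\mathrm{Poisson}(\mu)$,*

$$g(\mu):=1-\mathbb E\phi(R)\quad\text{satisfies}\quad0\le g(\mu)\le\min\{1,2/(m\mu)\}.$$

*Proof.* Let $\psi_l=(-1)^l\binom{m-1}{l}/(l+1)^2$, so that $\sum_l\psi_l\mu^l/l!=(1-\mathcal L_m(\mu))/(m\mu)$. Define

$$\phi(k)=1-\sum_{l=0}^k\binom kl\psi_l\psi_{k-l}.$$

Then $\phi(0)=0$ and $|1-\phi(k)|\le(\sum_l2^l|\psi_l|)^2\le9^{m-1}$. Moreover,

$$g(\mu)=e^{-\mu}\Big(\frac{1-\mathcal L_m(\mu)}{m\mu}\Big)^2.$$

By (F3), $|1-\mathcal L_m(\mu)|\le e^{\mu/2}\min\{m\mu,2\}$, which gives the claim. ∎

**Algorithm 1: Estimation with degree $m$.**

1. Call the first $\lceil n/2\rceil$ records the *main sample*. From the rest, take $r$ disjoint *reserves* with independent $\mathrm{Poisson}(n/(4r))$ sizes. Return zero if the records run out.
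2. For $j\le M$, let profile $Y_j$ copy $\mathbf X_0$ from main record $j$, and give it weight $\omega_j=1$.
3. In rounds $i=1,\dots,r$, process each cell $s=(i,\mathbf w_i)$.
   - (a) Pair the unmarked profiles in $s$ with distinct main records in $s$, in index order. Each paired profile copies $\mathbf X_i$. Profiles left over are *marked* permanently.
   - (b) Deal the records of reserve $i$ in $s$ independently and uniformly among the marked, undiscarded profiles in $s$. Such a profile multiplies its weight by $\phi(R)$, where $R$ is the number of records it receives. It copies $\mathbf X_i$ from the first of them, or is *discarded* if $R=0$.
4. Return $\hat Q(f)=M^{-1}\sum_j\omega_jf(Y_j)$. Discarded profiles have weight zero.

For $m=0$, we use no reserves and discard every marked profile. Running the algorithm for both distributions gives

$$\widehat{\mathrm{DE}}_h=\hat Q^+(h(a,\cdot))-\hat Q^-(h(c^-,\cdot)).$$

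The profiles and weights do not depend on $h$.

### 3.2 Bounding Discrimination in Prediction

The records run out with probability at most $e^{-n/12}$. We analyze the algorithm with an unlimited supply and account for this event at the end. For the analysis only, we complete each discarded profile by fresh draws from the laws $P(\mathbf x_i\mid a_i,\mathbf w_i)$. Let $\mathcal F_0$ be generated by the unlabeled main sample and the completed profiles. It determines which profiles are marked and when.

**Proposition 2.** *The completed profiles are independent draws from $Q$. Given $\mathcal F_0$ and the counts of earlier rounds, the counts $R$ in round $i$ are independent Poisson variables. Their mean in cell $s$ is $\lambda_s/(4rA_s)$, where $A_s$ is the number of profiles taking part in step (b) there.*

*Proof.* First reveal $(C,\mathbf X_0)$ for the main records. In round $i$, reveal $(C,\mathbf W_i)$ for reserve $i$ and the dealing. Only then reveal $\mathbf X_i$ for the main records and the profiles.

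Distinct profiles copy distinct records, and these are chosen before their blocks $\mathbf X_i$ are revealed. By condition 1, the profiles therefore receive conditionally independent draws from $P(\mathbf x_i\mid a_i,\mathbf w_i)$. This proves the first claim.

By Poisson thinning, the counts have the stated law given the past. The transition law of the main sample and the completed profiles does not involve any count. Indeed, step (a) ignores the counts, and a marked profile receives a fresh independent draw whether or not it is discarded. The joint law is thus the law of the main sample and profiles, multiplied by the successive Poisson kernels. Conditioning on $\mathcal F_0$ leaves these kernels unchanged. ∎

Let $F$ be the total number of marked profiles. For a cell $s$ of round $i$, let $F_s$ count the completed profiles in $s$ that are marked in round $i$ or earlier. For $J>0$, define

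$$\gamma_s(x)=x\min\{1,x/(J\lambda_s)\},\qquad\Gamma=\sum_s\gamma_s(F_s).$$

**Proposition 3.** *Cell $s$ marks some profile with probability at most $2e^{-\lambda_s/16}$. With probability at least $1-3\delta$,*

$$F\le2(K+ru),\qquad\Gamma\lesssim r(K+ru)/J+ru.$$

*Proof.* Let $M_s$ and $N_s$ count the completed profiles and the main records in $s$. They are binomial, with $\mathbb EM_s\le\lambda_s/16$ and $\mathbb EN_s\ge\lambda_s/2$. Hence

$$\mathbb Ee^{M_s}\le e^{\lambda_s/8},\qquad\mathbb Ee^{-N_s}\le e^{-5\lambda_s/16}.\tag{1}$$

Put $U_s=(M_s-\lambda_s/4)_+$ and $V_s=(\lambda_s/4-N_s)_+$. Cell $s$ marks at most $U_s+V_s$ profiles, so (1) and Markov's inequality give the first claim.

Equation (1) also gives $\mathbb Ee^{U_s}\le2$ and $\mathbb Ee^{V_s}\le2$. Hölder's inequality across rounds and (F2) within each round yield

$$\mathbb E\exp\Big(\frac1r\sum_sU_s\Big)\le2^{K/r}.$$

Thus $\sum_sU_s\le K+ru$ except with probability $\delta$. The same holds for $\sum_sV_s$, which bounds $F$.

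Next, $\mathbb E(e^{U_s}-1)\le\min\{1,e^{\lambda_s/8}-1\}\le\lambda_s$. Comparing Taylor coefficients shows that $x^2e^{x/2}\le3(e^x-1)$ for $x\ge0$. Therefore

$$\mathbb Ee^{\gamma_s(U_s)/2}\le1+\frac{\mathbb E[U_s^2e^{U_s/2}]}{2J\lambda_s}\le1+\frac3{2J}.$$

The same Hölder argument gives $\sum_s\gamma_s(U_s)\le3K/J+2ru$ except with probability $\delta$.

If $F_s\le\lambda_s/2$, then $\gamma_s(F_s)\le F_s/(2J)$. Otherwise, $F_s\le M_s$ implies $F_s\le2U_s$, so $\gamma_s(F_s)\le4\gamma_s(U_s)$. Since $\sum_sF_s\le rF$, the bound on $\Gamma$ follows. ∎

The weights have both signs. They are also dependent, because discarding one profile leaves more records for the others. The next proposition controls both effects. We abbreviate $h(a,Y_j)$ or $h(c^-,Y_j)$ to $h(Y_j)$.

**Proposition 4.** *Let $m\ge1$, $B=9^{mr}$ and $J=m/(8r)$. Given $\mathcal F_0$, with probability at least $1-2\delta$,*

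$$\sup_{h\in\mathcal H}\Big|\sum_j(\omega_j-1)h(Y_j)\Big|\le\Gamma+O\big(r^2B\sqrt{Fv}\big).$$

*Proof.* Let $\mathcal F_i$ extend $\mathcal F_0$ by recording which profiles are discarded in each of the first $i$ rounds. If profile $j$ takes part in step (b) of round $i$, write $R_{ij}$ for its count and $\mu_{ij}$ for the Poisson mean. This mean is $\mathcal F_{i-1}$-measurable. Starting from $\omega_{0j}=1$, define

$$g_{ij}=g(\mu_{ij}),\qquad\omega_{ij}=\omega_{i-1,j}\,\mathbf 1[R_{ij}\ge1]\,\frac{1-g_{ij}}{1-e^{-\mu_{ij}}}.$$

If $j$ does not take part, set $g_{ij}=0$ and $\omega_{ij}=\omega_{i-1,j}$. The fraction is nonnegative and equals $\mathbb E[\phi(R)\mid R\ge1]$ for $R\sim\mathrm{Poisson}(\mu_{ij})$. Hence $0\le\omega_{ij}\le B$.

The later Poisson means depend on a count only through whether it is zero. Given $\mathcal F_r$, the positive counts are therefore independent zero-truncated Poisson variables. So the final weights $\omega_j$ are conditionally independent, with means $\omega_{rj}$. Put

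$$\xi_{ij}=\omega_{ij}-(1-g_{ij})\omega_{i-1,j}\quad(i\le r),\qquad\xi_{r+1,j}=\omega_j-\omega_{rj}.$$

Given $\mathcal F_{i-1}$, the variables $(\xi_{ij})_j$ are independent, centered and bounded by $2B$. They vanish outside the $F$ marked profiles. Telescoping gives

$$\omega_j-1=\sum_{i=1}^{r+1}\xi_{ij}-\sum_{i=1}^rg_{ij}\omega_{i-1,j}.\tag{2}$$

Apply (F1) conditionally for each $i$, with failure probability $\delta/(r+1)$. The first sum in (2) then contributes $O(r^2B\sqrt{Fv})$, uniformly in $h$.

The second sum has nonnegative terms, so it suffices to bound its total over $j$. Set $\bar g_{ij}=\min\{1,F_s/(J\lambda_s)\}$ if $j$ is counted in $F_s$ for a cell $s$ of round $i$, and $\bar g_{ij}=0$ otherwise. These numbers are $\mathcal F_0$-measurable and sum to $\Gamma$. Since $A_s\le F_s$, Proposition 1 gives $g_{ij}\le\bar g_{ij}$. Telescoping also gives $\omega_{i-1,j}\le1+\sum_{l<i}\xi_{lj}$. Thus

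$$\sum_{i,j}g_{ij}\omega_{i-1,j}\le\Gamma+\sum_{l<r}\sum_j\xi_{lj}\sum_{i>l}\bar g_{ij}.$$

The last term is a sum of at most $rF$ martingale differences, each bounded by $2rB$. By Azuma's inequality it is at most $2rB\sqrt{2rFu}$, except with probability $\delta$. ∎

Combining the propositions gives the main result.

**Theorem 1.** *Suppose that $Q^+$ and $Q^-$ have $(r,K,\alpha)$ block forms, and put*

$$\rho=\sqrt{\frac v{\alpha n}}+\frac{K}{\alpha n\max\{1,r^{-3}\log(K/v)\}}+\frac{ru}{\alpha n}.$$

*There are an estimator and a universal constant $\kappa$ such that*

$$\Pr\Big(\sup_{h\in\mathcal H}\big|\mathrm{DE}_{\mathcal M_h}-\widehat{\mathrm{DE}}_h\big|\le\kappa\rho\Big)\ge1-\delta.$$

*In particular, any $h\in\mathcal H$ trained on $\mathcal D$ satisfies $|\mathrm{DE}_{\mathcal M_h}|\le|\widehat{\mathrm{DE}}_h|+\kappa\rho$ with probability at least $1-\delta$.*

*Proof.* If $\alpha n<32v$, the zero estimator suffices. Otherwise $M\ge\alpha n/32$, and the records run out with probability at most $\delta$.

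Fix $Q$. By Proposition 2 and (F1), the unweighted average $M^{-1}\sum_jh(Y_j)$ has uniform error $O(\sqrt{v/M})$, except with probability $\delta$. It remains to bound the effect of the weights. Put $T=\log(K/v)$.

If $T<80r^3$, take $m=0$. Then $\sum_j|\omega_j-1|=F\le2(K+ru)$ by Proposition 3, which suffices.

If $T\ge80r^3$, take $m=\lfloor T/(10r)\rfloor$. Then

$$B\le e^{T/4},\qquad J\ge r,\qquad J\gtrsim T/r^2,\qquad ru\le Tv\le K.$$

Proposition 3 gives $F\le4K$ and $\Gamma\lesssim r^3K/T+ru$. Since $v=Ke^{-T}$,

$$r^2B\sqrt{Fv}\le2r^2Ke^{-T/4}\lesssim r^2K/T.$$

Apply Proposition 4 and divide by $M$ to obtain the bound.

Over both distributions, the failure probabilities total at most $14\delta$. Running the construction with $\delta/14$ changes $\rho$ by at most a universal factor. ∎

For the total effect, every undiscarded profile is a copy of one record, so $\widehat{\mathrm{DE}}_h$ is a weighted risk difference. Writing each prediction as its label plus its error splits this into a data term and an error-bias term, as in the original theorem. When $r=K=1$, the deviation is $O(\sqrt{v/(\alpha n)})$.

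### 3.3 Optimality of the Bound

For fixed $r$, the quantity $\min\{1,\rho\}$ has the same order as

$$\rho^*=\min\Big\{1,\ \sqrt{\frac v{\alpha n}}+\frac K{\alpha n\log(e+K/v)}\Big\}.$$

We now show that this order is necessary. The proof combines Assouad's method [Tsybakov, 2009] with moment matching, as in [Wu and Yang, 2016; Zeng et al., 2024]. The interpolation nodes adapt a construction of Špalek [2008].

**Theorem 2.** *Consider the total effect in the graph $W\to C\to Z$, $W\to Z$, where $W$ has $K$ values. Let $\mathcal H$ be any class of functions of $Z$ with VC dimension $d\ge2$. Let $\alpha\le1/4$ and $\delta\le10^{-3}$. For every estimator, there is a model with all $P(c\mid w)\ge\alpha$ in which*

$$\Pr\Big(\sup_{h\in\mathcal H}\big|\mathrm{DE}_{\mathcal M_h}-\widehat{\mathrm{DE}}_h\big|\ge\kappa'\rho^*\Big)>\delta,$$

*where $\kappa'>0$ is universal.*

*Proof.* We may assume $n\ge8u$, because an estimator can ignore records and $\rho^*\gtrsim1$ at $n=\lceil8u\rceil$. Set

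$$(b,x)=\begin{cases}(\lfloor d/2\rfloor,1)&\text{if }d\ge u,\\(1,u/4)&\text{otherwise,}\end{cases}\qquad\beta=\tfrac12e^{-2x}.$$

Then $x\ge1$, $v/8\le bx\le v$, and $3\beta/32>\delta+\delta^2$.

Choose $2b$ shattered points $z_{l,\pm}$, $l\le b$. In all our models, the label is constant and $Z$ takes values among these points. Given $c^-$, it is uniform and independent of $W$. Put $\Delta_l=Q^+(z_{l,+})-Q^+(z_{l,-})$. For $\zeta\in\{\pm1\}^b$, choose $h_\zeta\in\mathcal H$ accepting each $z_{l,\zeta_l}$ and rejecting each $z_{l,-\zeta_l}$. Its discrimination is $\langle\zeta,\Delta\rangle/2$.

*Step 1: reduction to guessing signs.* Draw $\theta$ uniformly from $\{\pm1\}^b$. We will construct a random measure $I$ on records with total mass $|I|\ge2n$, and take $P=I/|I|$. A Poisson process with intensity $I$ supplies $n$ independent records from $P$, except with probability $e^{-n/4}\le\delta^2$. Suppose that the construction has two properties.

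- (i) Given $\theta$, the process splits into independent parts. One part does not depend on $\theta$. For each $l$, another depends only on $\theta_l$, and its two possible laws have Hellinger affinity $\int\sqrt{dP_+dP_-}\ge e^{-x}$.
- (ii) There are events $G,G_1,\dots,G_b$, each failing with probability at most $\beta/32$, such that $\theta_l\Delta_l\ge\eta/b$ on $G\cap G_l$.

Let $\mathcal E$ be the uniform error of the estimator. Choose $\hat\Delta$ to minimize $\max_\zeta|\widehat{\mathrm{DE}}_{h_\zeta}-\langle\zeta,\hat\Delta\rangle/2|$, and set $\hat\Delta=0$ if there are too few records. When there are enough, the triangle inequality gives $\|\hat\Delta-\Delta\|_1\le4\mathcal E$.

Le Cam's inequality states that $\int\min(dP_+,dP_-)\ge\frac12(\int\sqrt{dP_+dP_-})^2$. By (i), the sign of $\hat\Delta_l$ therefore differs from $\theta_l$ with probability at least $\beta/2$. Let $H$ count the indices where the sign is wrong and $G_l$ holds. Then $\mathbb EH\ge b\beta/4$ and $H\le b$, so $H\ge b\beta/8$ with probability at least $\beta/8$.

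On that event $H\gtrsim b$, since either $\beta$ is a universal constant or $b=H=1$. On $G$ we have $\|\hat\Delta-\Delta\|_1\ge H\eta/b$. Hence there are enough records and $\mathcal E\gtrsim\eta$ with probability at least $3\beta/32-\delta^2>\delta$. Some realization of $I$ then gives a fixed model with the same lower bound.

*Step 2: the first term.* Take $W$ constant, $P(c^+)=\alpha$, $P(z_{l,\pm}\mid c^+)=(1\pm\theta_l\eta)/(2b)$ and $I=2nP$. The affinity of part $l$ is

$$\exp\Big(-\frac{\alpha n}b\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\Big)\ge e^{-2\alpha n\eta^2/b}.$$

Thus (i) and (ii) hold with $\eta=\min\{1,\sqrt{bx/(2\alpha n)}\}$. This proves the theorem when $K\le\kappa_0v$, for any fixed constant $\kappa_0$.

*Step 3: the second term.* Let $K>\kappa_0v$, with $\kappa_0$ sufficiently large. Put

$$k=\lfloor(K-1)/b\rfloor,\qquad m=\lceil\log(2k/x)\rceil,\qquad\lambda=1/(32m).$$

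Note that $k/x\asymp K/v$. On the nodes $\{2,3\}\cup\{1,4,9,\dots,m^2\}$, define $\ell_y=\prod_{y'\ne y}y'/(y'-y)$. Lagrange interpolation at zero gives

$$\sum_y\ell_y=1,\qquad\sum_y\ell_yy^t=0\quad(1\le t\le m).\tag{3}$$

Direct calculation gives

$$|\ell_{i^2}|=\frac{2(m!)^2}{(m-i)!(m+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$

Also, $|\ell_2|$ and $|\ell_3|$ are bounded, because $\prod_ii^2/|i^2-y|$ converges for $y=2,3$. Hence $S=\sum_y|\ell_y|$ satisfies $1\le S\le\sum_yy|\ell_y|\le\kappa_1$ for a universal $\kappa_1$.

Assign $k$ values of $W$ to each part $l$. For each such value $w$, independently draw a node $y_w$ with probabilities $|\ell_y|/S$, and put $\sigma_w=\theta_l\,\mathrm{sign}(\ell_{y_w})$. Define

$$I(w,c^+,z_{l,\sigma_w})=\lambda y_w,\qquad I(w,c^-)=\lambda y_w+\lambda/(2\alpha),$$

with no other mass at $(w,c^+)$. Give one further value of $W$ mass $2n$, with $C$ and $Z$ independent and uniform. Since $y_w\ge1$ and $\alpha\le1/4$, we have $\alpha\le P(c^+\mid w)\le1/2$.

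We first check (i). Apart from noise independent of $\theta$, the data at $w$ are determined by two $\mathrm{Poisson}(\lambda y_w)$ counts, independent given $y_w$, together with $\sigma_w$ if the first count is positive. The two laws agree where the first count is zero. Their total variation distance is therefore at most

$$\frac1S\sum_{j\ge1,\,j'\ge0}\Big|\sum_y\ell_ye^{-2\lambda y}\frac{(\lambda y)^{j+j'}}{j!\,j'!}\Big|\le\sum_{t>m}\frac{(4\lambda m^2)^t}{t!}\le\sum_{t>m}(e/8)^t\le e^{-m}.$$

For the first inequality, expand the exponential and use (3) to cancel all terms of degree at most $m$. Affinity is at least one minus total variation, and it multiplies over independent coordinates. So part $l$ has affinity at least $(1-e^{-m})^k\ge\exp(-2ke^{-m})\ge e^{-x}$.

We now check (ii). Put $\iota_w=1+4\alpha y_w\le2m^2$. Then

$$\Delta_l=\frac{\lambda}{2\alpha|I|}\sum_{w\text{ in part }l}\sigma_w\iota_w,\qquad|I|=2n+\frac\lambda{2\alpha}\sum_w\iota_w.$$

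By (3), $\mathbb E[\theta_l\sigma_w\iota_w]=1/S\ge1/\kappa_1$. Also $\mathbb E\iota_w\le1+\kappa_1$. Define

$$G_l=\Big\{\sum_{w\text{ in part }l}\theta_l\sigma_w\iota_w\ge\frac k{2\kappa_1}\Big\},\qquad G=\Big\{\sum_w\iota_w\le(2+\kappa_1)bk\Big\}.$$

By Hoeffding's inequality, each event fails with probability at most $\exp(-\Omega(k/m^4))$. Since $m=\lceil\log(2k/x)\rceil$, this is at most $e^{-10x}\le\beta/32$ when $\kappa_0$ is large. Thus (ii) holds with

$$\eta\gtrsim\frac{\lambda bk/\alpha}{n+\lambda bk/\alpha}\gtrsim\min\Big\{1,\frac K{\alpha n\log(e+K/v)}\Big\}.$$

Taking the larger of the bounds from Steps 2 and 3 completes the proof. ∎

The lower bound also holds for a path-specific effect when $C$ has no parent. Reverse the edge $W\to C$, and let $Q^+(w,z)=P(w\mid c^-)P(z\mid c^+,w)$. The same distributions give $(2,K+1,\alpha/2)$ block forms. The proof applies with $\iota_w=1+2\alpha y_w$ and with $I(c^-)$ as the normalizer of $\Delta_l$. Dropping either original assumption therefore forces the term in $K$.

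For fixed $r$, with $\alpha,\delta,d$ as in Theorem 2 and sufficiently small $t$, the worst-case sample size needed to solve Problem 1 with error $t$ is thus

$$n=\Theta\Big(\frac v{\alpha t^2}+\frac K{\alpha t\log(e+K/v)}\Big).$$

## 4 Remove Discrimination in Prediction

Theorem 2 limits how well we can measure the discrimination of all members of $\mathcal H$. We may still output a classifier whose discrimination is easier to measure. To do so, we combine held-out correction [Woodworth et al., 2017] with trimming of rare cells, in the spirit of Crump et al. [2009].

In this section, direct use of $C$ counts as discrimination, so $a=c^+$. We also assume $P(a_i\mid\mathbf w_i)\ge\alpha$ in both block forms. Both conditions hold automatically for the total effect. We use two independent datasets $\mathcal D_1,\mathcal D_2$ of $n$ records each, with $\alpha n\ge32$. Write $\mathrm{err}(h)$ for the population error, and put

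$$\chi=\log(4K/\delta),\qquad t=\sqrt{2\log(4/\delta)/M}.$$

**Algorithm 2: Two-phase framework.**

1. On $\mathcal D_1$, choose $\hat h\in\mathcal H$ with least training error subject to $|\widehat{\mathrm{DE}}_h|\le\tau+\kappa\rho$, or any $\hat h$ if none qualifies. Call a cell *rare* if it contains fewer than $32\chi$ records. Set $h'(c^\pm,\mathbf z)=0$ if $\mathbf z$ lies in a rare cell of $Q^\pm$, and $h'=\hat h$ otherwise.
2. On $\mathcal D_2$, compute an estimate $\hat\Delta$ of $\mathrm{DE}_{\mathcal M_{h'}}$ by Algorithm 1 with $m=0$. Let $h_0=\mathbf 1[c=c^-]$ if $\hat\Delta>0$, and $h_0=\mathbf 1[c=c^+]$ otherwise. Output the randomized classifier $h^*$ that uses $h_0$ with probability
$$\vartheta=\frac{\big(|\hat\Delta|-(\tau-t)_+\big)_+}{1+|\hat\Delta|}$$
and $h'$ otherwise.

**Theorem 3.** *Suppose that $\mathcal H_\tau=\{h\in\mathcal H:|\mathrm{DE}_{\mathcal M_h}|\le\tau\}$ is nonempty. With probability at least $1-5\delta$,*

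$$|\mathrm{DE}_{\mathcal M_{h^*}}|\le\max\Big\{\tau,\ 8\sqrt{\frac{\log(4/\delta)}{\alpha n}}\Big\}$$

*and*

$$\mathrm{err}(h^*)\le\inf_{h\in\mathcal H_\tau}\mathrm{err}(h)+O\Big(\sqrt{\frac v{\alpha n}}+\frac{K\chi}{\alpha n}\Big).$$

*Proof.* Apply Chernoff's inequality to the at most $2K$ cells. Except with probability $\delta$, every rare cell has $\lambda_s\le64\chi$ and every other cell has $\lambda_s\ge16\chi$.

Condition on such a dataset $\mathcal D_1$. By Proposition 3, only rare cells mark profiles in the second phase, except with probability $4Ke^{-\chi}=\delta$. The classifier $h'$ then vanishes on the completion of every discarded profile. So $\hat\Delta$ equals a difference of two unweighted averages of completed profiles. Proposition 2 and Hoeffding's inequality give

$$|\hat\Delta-\mathrm{DE}_{\mathcal M_{h'}}|\le t,$$

except with a further probability $\delta$.

The discrimination of $h_0$ is $-1$ if $\hat\Delta>0$, and $+1$ otherwise. The choice of $\vartheta$ therefore ensures

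$$\big|(1-\vartheta)\hat\Delta+\vartheta\,\mathrm{DE}_{\mathcal M_{h_0}}\big|\le(\tau-t)_+.$$

By linearity, $|\mathrm{DE}_{\mathcal M_{h^*}}|\le(\tau-t)_++t=\max\{\tau,t\}$. Since $M\ge\alpha n/32$, this proves the first inequality.

For the second, apply Theorem 1 on $\mathcal D_1$ and (F1) to the training errors. Except with probability $2\delta$, every member of $\mathcal H_\tau$ is feasible in the first phase, and

$$|\mathrm{DE}_{\mathcal M_{\hat h}}|\le\tau+2\kappa\rho,\qquad\mathrm{err}(\hat h)\le\inf_{\mathcal H_\tau}\mathrm{err}+O(\sqrt{v/n}).$$

For a rare cell, the event $\mathbf W_i=\mathbf w_i$ has probability at most $64\chi/(\alpha n)$, both under $P$ and under the corresponding $Q^\pm$. Trimming thus changes the error and the discrimination by at most $\epsilon=128K\chi/(\alpha n)$ each. Hence $\vartheta\le2\kappa\rho+\epsilon+2t$, and mixing increases the error by at most $\vartheta$. Finally, $r\le K$ gives $\rho\lesssim\sqrt{v/(\alpha n)}+K\chi/(\alpha n)$, and the claim follows. ∎

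For $\tau>0$, the threshold is met with no added slack once $n\ge64\log(4/\delta)/(\alpha\tau^2)$. As an example, fix $\alpha,d,\delta$, and take $\tau=0$ and $K=n^{3/4}$. No estimator solves Problem 1 with worst-case error below order $n^{-1/4}/\log n$. Algorithm 2 nevertheless achieves discrimination $O(n^{-1/2})$ with vanishing excess error.

## 5 Conclusions

We extended the bound of Zhang, Wu and Wu to confounded and path-specific discrimination. For a fixed number of blocks, the resulting uniform bound is optimal jointly in the sample size, VC dimension, number of cells, overlap and confidence level. We also showed that discrimination can be removed to a finer precision than it can be uniformly discovered. We do not claim optimality for the dependence on $r$ in Theorem 1 or for the error bound in Theorem 3. The constants are not optimized, and we have not evaluated the algorithms empirically.
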